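# The exact inertial threshold of a Krasnosel'skiĭ–Mann algorithm with step-size parameters, with applications to monotone inclusion and image restoration problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artsawang et al. (2024) proved strong convergence of an algorithm in which an inertial step is followed by a Picard step and a Tikhonov-regularized Mann step. They assumed that the inertial displacements are summable. We determine how much inertia the algorithm tolerates without this assumption. Take a constant inertia $\theta\in(0,1)$, a constant relaxation $b\in[0,1]$, and regularization weights in $[0,1)$ that tend to zero and are not summable. The error-free algorithm converges strongly to the minimum-norm fixed point, for all starting points and all $\kappa$-strict pseudo-contractions of a Hilbert space that have a fixed point, if and only if
$$\frac{\theta(1+\theta)}{(1-\theta)^2}\le\frac{b(1-b)}{(1+b)^2}-\frac{\kappa}{1+b}.$$
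This includes nonexpansive mappings ($\kappa=0$), for which the iterated operator need not be averaged. The convergence theorem also allows inertia varying arbitrarily up to the threshold, relaxation parameters of bounded variation and summable errors, and it contains the theorem of Artsawang et al. The resulting bound is sharp for forward-backward and three-operator splitting as well.

*Key words and phrases.* Mann-type algorithm, inertial threshold, Tikhonov regularization, strong convergence, monotone inclusion problem.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $F(T)$ is the fixed point set of $T:H\to H$, and $r_+=\max\{r,0\}$. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$. For $\kappa<1$, we call $T$ a *$\kappa$-strict pseudo-contraction* if
$$\|Tu-Tv\|^2\le\|u-v\|^2+\kappa\|(I-T)u-(I-T)v\|^2,\quad\forall u,v\in H. \tag{1.1}$$
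The value $\kappa=0$ gives the nonexpansive mappings, and negative values give the averaged ones.

Many models in image restoration are monotone inclusions, and splitting methods turn them into the following problem.

**Fixed Point Problem:** find $x\in H$ with $x=Tx$.

Mann's iteration [17] converges only weakly in general. Strong convergence can be obtained from an anchor, as in Halpern [13], or from a shrinking factor $\sigma_n\to1$, as in the scheme
$$x_{n+1}=(1-b_n)\sigma_nx_n+b_nT\sigma_nx_n$$
of Yao et al. [23] and Boţ et al. [8]. Suzuki [21] showed that anchoring weights need no regularity when the operator is averaged.

Artsawang and Ungchittrakool [3] added an inertial term in the sense of Polyak [19] to this scheme. Artsawang, Plubtieng, Bagdasar, Ungchittrakool, Baiya and Thammasiri [2] then inserted a second evaluation of $T$:
$$(\textbf{Algorithm 1})\quad\begin{cases}x_0,x_1\in H,\\ y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-a_n)Ty_n,\\ x_{n+1}=\sigma_nz_n+b_n(T\sigma_nz_n-\sigma_nz_n)+\varepsilon_n,\quad n\ge1.\end{cases}$$
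Their main result [2, Theorem 3.2] gives $x_n\to P_{F(T)}(0)$ for nonexpansive $T$ with $F(T)\ne\emptyset$. It assumes that $(a_n)$ and $(\|\varepsilon_n\|)$ are summable, that $(b_n)$ and $(\sigma_n)$ have bounded variation, that $\lim b_n<1$, $\sigma_n\to1$, $\sum(1-\sigma_n)=\infty$ and $\sup\theta_n<1$, and that
$$\sum_{n\ge1}\theta_n\|x_n-x_{n-1}\|<\infty. \tag{1.2}$$
Condition (1.2) concerns the unknown trajectory. It is enforced by reducing $\theta_n$ during the computation, and it makes the inertial term a summable error.

Conditions on the parameters alone are known for the iteration $x_{n+1}=Wy_n$ when, for some $k>0$,
$$\|Wy-p\|^2\le\|y-p\|^2-k\|Wy-y\|^2,\quad\forall y\in H,\ p\in F(W). \tag{1.3}$$
They begin with the bound $1/3$ of Alvarez and Attouch [1] and were developed in [4, 7, 9, 12, 18]. In the form given by Maulén, Fierro and Peypouquet [18], weak convergence holds if $I-W$ is demiclosed at $0$, $\theta_n\uparrow\theta$ and $\theta(1+\theta)/(1-\theta)^2<k$. Strongly convergent methods that avoid (1.2) include a proximal point method [15] and a penalized forward-backward method [20].

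This theory does not give any inertia for Algorithm 1 with a general nonexpansive $T$. Put $T_b=(1-b)I+bT$. The operator behind Algorithm 1 is $W=T_bT$, and it can violate (1.3) for every $k>0$: take $Tx=|x|$ on $\mathbb R$, $y=-1$ and $p=0$. The order of the factors matters here. The operator $TT_b$, whose inertial version is studied in [11], satisfies (1.3) with $k=b(1-b)/(1+b)^2$ for $0<b<1$, because $\|TT_by-y\|\le(1+b)\|Ty-y\|$.

We show that Algorithm 1 nevertheless tolerates persistent inertia, and we find the exact amount. For $b\in[0,1]$ define
$$K(b)=\frac{b(1-b)}{(1+b)^2}-\frac{\kappa}{1+b},\qquad \Theta(b)=\frac{2K(b)_+}{1+2K(b)_++\sqrt{1+8K(b)_+}}. \tag{1.4}$$
Thus $\Theta(b)$ is the solution in $[0,1)$ of $\theta(1+\theta)/(1-\theta)^2=K(b)_+$. Our results are as follows.

- In the theorem of [2], condition (1.2) can be replaced by $\sum(\theta_n-\Theta(b_n))_+\|x_n-x_{n-1}\|<\infty$. This is automatic when $0\le\theta_n\le\Theta(b_n)$. Equality is allowed, and $(\theta_n)$ need not be monotone (Theorem 3.1).
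- If $K(\lim b_n)>0$, the same holds for $\kappa$-strict pseudo-contractions. In this case $(\sigma_n)$ need not have bounded variation, and $a_n\to0$ can replace $\sum a_n<\infty$.
- No number larger than $\Theta(b)$ works, even for linear mappings of the plane (Theorem 3.2).
- For Lipschitz quasi-nonexpansive mappings, no positive constant inertia works (Proposition 3.1).

For $b=0$ and $\kappa<0$, the value $\Theta(0)$ is the bound appearing in [18]. The main new case is $0<b<1$. There the proof applies (1.1) to the two points at which $T$ is evaluated just before and just after the inertial step. Sections 4 and 5 treat inclusions with three monotone operators and image restoration.

## 2. Preliminaries

We use the identity
$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2,\quad t\in\mathbb R. \tag{2.1}$$
Put $A=I-T$ and $m=1-\kappa$. Then (1.1) is equivalent to
$$2\langle Au-Av,u-v\rangle\ge m\|Au-Av\|^2,\quad\forall u,v\in H, \tag{2.2}$$
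and also to the nonexpansiveness of $I-mA$. Hence $A$ and $T$ are Lipschitz and $F(T)$ is closed and convex. The demiclosedness principle also applies: if $u_j\rightharpoonup u$ and $Au_j\to0$, then $u\in F(T)$ (see [6]).

When $F(T)\neq\emptyset$, we write
$$\hat x=P_{F(T)}(0),\qquad f(y)=\langle-\hat x,y-\hat x\rangle,\qquad S(y)=2\langle Ay,y-\hat x\rangle-m\|Ay\|^2.$$
Then $f\le0$ on $F(T)$ by the characterization of the projection, and $S\ge0$ on $H$ by (2.2).

**Lemma 2.1.** *Let $T$ satisfy (1.1) and $F(T)\ne\emptyset$. For each $\epsilon>0$ there is $C_\epsilon$ such that $f(y)\le\epsilon(1+\|y\|^2)+C_\epsilon\|Ay\|$ for all $y\in H$.*

*Proof.* Otherwise there are points $u_j$ with $f(u_j)>\epsilon(1+\|u_j\|^2)+j\|Au_j\|$. Since $f$ grows at most linearly, $(u_j)$ is bounded and $Au_j\to0$. A weak cluster point $u$ then lies in $F(T)$ and satisfies $f(u)\ge\epsilon$, which is impossible. □

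Given $(\alpha_n)\subseteq[0,1]$, we call a nonnegative sequence $(r_n)$ *negligible* if $r_n\le\xi_n+o(\alpha_n)$ for some summable $\xi_n\ge0$. The next lemma is a variant of [22, Lemma 2.5].

**Lemma 2.2.** *Let $\sum\alpha_n=\infty$ and $\lambda\ge0$, and let $(r_n)$ be negligible. Let $(c_n)\subseteq\mathbb R$ and $c_n^*=\max\{1,c_1,\dots,c_n\}$. If*
$$c_{n+1}\le(1-\alpha_n)c_n+\lambda\alpha_n+r_nc_n^*$$
*for all large $n$, then $\limsup c_n\le\lambda$.*

*Proof.* Put $d_n=\max\{2\lambda,c_n^*\}$. Eventually $r_n\le\xi_n+\alpha_n/2$, and then $d_{n+1}\le(1+\xi_n)d_n$. So $d=\sup d_n$ is finite. For $\epsilon>0$, the numbers $e_n=(c_n-\lambda-\epsilon)_+$ eventually satisfy $e_{n+1}\le(1-\alpha_n)e_n+d\xi_n$. Hence $\limsup e_n\le d\sum_{j\ge N}\xi_j$ for every large $N$, and so $e_n\to0$. □

## 3. Main results

Let $a_n,b_n,\sigma_n\in[0,1]$ and $\theta_n\ge0$. The sequence $(x_n)$ depends on $a_n$ and $\sigma_n$ only through the regularization weight
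$$\alpha_n=1-\sigma_n(1-a_n).$$

**Condition 3.1.**

1. $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
2. $\sum|b_{n+1}-b_n|<\infty$. We write $b_\infty=\lim b_n$.
3. $(\|\varepsilon_n\|)$ is negligible.
4. Either (a) $K(b_\infty)>0$, or (b) $\kappa=b_\infty=0$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

**Remark 3.1.** The hypotheses of [2] imply Condition 3.1 with $\kappa=0$. Case (a) occurs if $0<b_\infty<1$, and case (b) if $b_\infty=0$. The choice $a_n=\frac1{n+1}$, $\sigma_n=1-\frac{1+(-1)^n}{2\sqrt{n+1}}$, $b_n=\frac13$, $\varepsilon_n=0$ satisfies Condition 3.1 with $\kappa=0$, but not the hypotheses of [2].

We first study one step without regularization or error. Fix $b\in[0,1]$ with $K(b)>0$, let $\theta=\Theta(b)$, and put
$$\ell=\frac{1-b}{1+b},\quad\rho=\frac{1-\theta}{1+b},\quad\delta=\frac{\theta(1+b)}{1-\theta},\quad\beta=\frac{(1+\theta)\delta}{1+b\theta},\quad\mu=\frac{(1-\theta)b\ell}{b+\theta},\quad\nu=m-b. \tag{3.1}$$
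The equation for $\theta$ reads $(1-\theta)(b\ell-\kappa)=(1+\theta)\delta$. Since $\nu=\ell+b\ell-\kappa$, it gives
$$(1+b\theta)\beta=(1+\theta)\delta=\mu(b+\theta)-\kappa(1-\theta)=(1-\theta)(\nu-\ell). \tag{3.2}$$
In particular,
$$0\le\mu\le\ell\le1,\qquad\theta\le\delta\le\beta,\qquad\nu\ge\mu+\delta. \tag{3.3}$$

For $\vartheta\in[0,\theta]$ and $v,q,p\in H$, define
$$\begin{aligned}Q_\vartheta(v,q,p)={}&(1-\theta+\vartheta)\big(\beta\|v-bq\|^2+b\nu\|q\|^2\big)-\kappa\|p\|^2-\vartheta(1+\vartheta)\|v\|^2\\&-\beta\|\vartheta v+p\|^2-\mu\big(2\langle q-p,bq+\vartheta v\rangle-m\|q-p\|^2\big).\end{aligned}$$
The last bracket will be an instance of (2.2). Adding such inequalities with multipliers to a quadratic energy is a familiar device; see [16].

**Lemma 3.1.** *For all $\vartheta\in[0,\theta]$ and $v,q,p\in H$,*
$$Q_\vartheta(v,q,p)\ge\frac{\theta^3}{24}\Big(\|p-\rho v\|^2+b\|q-\rho v\|^2+(\theta-\vartheta)\|v\|^2\Big).$$

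*Proof.* Put $e=q-p$ and
$$B(q,p)=(1-\theta)b\nu\|q\|^2-(\kappa+\beta)\|p\|^2-2\mu b\langle e,q\rangle+\mu m\|e\|^2.$$
Then
$$Q_0(v,q,p)=(1-\theta)\beta\|v-bq\|^2+B(q,p),\qquad Q_\theta(0,q,p)\ge B(q,p). \tag{3.4}$$

We first bound $B$ from below. Since $2\langle e,q\rangle=\|e\|^2+\|q\|^2-\|p\|^2$,
$$B(q,p)=\mu\nu\|e\|^2+b\big((1-\theta)\nu-\mu\big)\|q\|^2+(\mu b-\kappa-\beta)\|p\|^2.$$
By (3.2), (3.3) and the identity $(\delta-\theta)\mu=\theta b\ell$, the three coefficients satisfy
$$\begin{aligned}\mu\nu&\ge\mu^2+\delta\mu,\\ b\big((1-\theta)\nu-\mu\big)&=\theta\mu+b(1+\theta)\delta=\delta\mu+b\big((1+\theta)\delta-\theta\ell\big)\ge\delta\mu+b\theta^2,\\ \mu b-\kappa-\beta&=\delta(\beta-\mu)\ge\delta^2-\delta\mu.\end{aligned}$$
Using $\|e\|^2+\|q\|^2-\|p\|^2=2\|e\|^2+2\langle p,e\rangle$, we obtain
$$B(q,p)\ge\|\delta p+\mu e\|^2+2\delta\mu\|e\|^2+b\theta^2\|q\|^2\ge\frac{\theta^3}{2}\big(\|p\|^2+b\|q\|^2\big). \tag{3.5}$$
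The second inequality follows from (3.3) and $\delta^2\|p\|^2\le2\|\delta p+\mu e\|^2+2\mu^2\|e\|^2$.

Consider $\vartheta=0$, and put $\Sigma=\|v-bq\|^2+\|p\|^2+b\|q\|^2$. Since $(1-\theta)\beta\ge\theta$, relations (3.4) and (3.5) give $Q_0\ge\theta^3\Sigma/2$. Also $\|v\|^2\le2\Sigma$ and $\rho\le1$, so
$$\|p-\rho v\|^2+b\|q-\rho v\|^2+\|v\|^2\le2\Sigma+5\|v\|^2\le12\Sigma\le\frac{24}{\theta^3}Q_0(v,q,p). \tag{3.6}$$

Next consider $\vartheta=\theta$, and regard $Q_\theta$ as a quadratic form in three real variables. At the point $(1+b,1-\theta,1-\theta)$ we have $v-bq=\theta v+p=1+b\theta$ and $bq+\theta v=b+\theta$. By (3.1) and (3.2), at this point
$$\begin{aligned}\tfrac12\partial_vQ_\theta&=(1-\theta)(1+b\theta)\beta-\theta(1+\theta)(1+b)=0,\\ \tfrac12\partial_qQ_\theta&=-b(1+b\theta)\beta+b\nu(1-\theta)-\mu(b+\theta)=0,\\ \tfrac12\partial_pQ_\theta&=-\kappa(1-\theta)-(1+b\theta)\beta+\mu(b+\theta)=0.\end{aligned}$$
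So $(1,\rho,\rho)$ lies in the kernel of the matrix of $Q_\theta$. For vectors in $H$ it follows that
$$Q_\theta(v,q,p)=Q_\theta(0,q-\rho v,p-\rho v)\ge\frac{\theta^3}{2}\big(\|p-\rho v\|^2+b\|q-\rho v\|^2\big). \tag{3.7}$$

Finally, $Q_\vartheta$ is concave in $\vartheta$, because the coefficient of $\vartheta^2$ is $-(1+\beta)\|v\|^2$. Thus $Q_\vartheta\ge(1-\vartheta/\theta)Q_0+(\vartheta/\theta)Q_\theta$. Now apply (3.6), (3.7) and $1-\vartheta/\theta\ge\theta-\vartheta$. □

From here until Theorem 3.1, $T$ satisfies (1.1) and $F(T)\ne\emptyset$. Our energy is
$$V_{t,\beta}(x,z)=t\|z-\hat x\|^2-(t-1)\|x-\hat x\|^2+t\beta\|x-z\|^2.$$

**Lemma 3.2.** *Let $K(b)>0$, $\theta=\Theta(b)$, $\vartheta\in[0,\theta]$ and $1\le t\le1/(1-\theta)$. For $x,u\in H$ put*
$$q=Au,\quad x'=u-bq,\quad v=x-x',\quad y'=x'-\vartheta v,\quad p=Ay'.$$
*Then*
$$V_{t,\beta}(x',Ty')\le V_{1+\vartheta t,\beta}(x,u)-\frac{\theta^3}{24}\Big(S(y')+\|p-\rho v\|^2+b\|q-\rho v\|^2+(\theta-\vartheta)\|v\|^2\Big).$$
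*The inequality also holds when $\kappa=b=0$, with $\theta=\beta=0$ and $\rho=1$.*

*Proof.* When $\kappa=b=0$, the claim is $\|Tu-\hat x\|^2\le\|u-\hat x\|^2$. Suppose that $K(b)>0$. By (2.1) and (2.2),
$$\begin{aligned}\|Ty'-\hat x\|^2&=\|y'-\hat x\|^2+\kappa\|p\|^2-S(y'),\\ \|y'-\hat x\|^2&=(1+\vartheta)\|x'-\hat x\|^2-\vartheta\|x-\hat x\|^2+\vartheta(1+\vartheta)\|v\|^2,\\ \|x'-\hat x\|^2&\le\|u-\hat x\|^2-b\nu\|q\|^2.\end{aligned}$$
Since $x-u=v-bq$ and $x'-Ty'=\vartheta v+p$, these relations yield
$$\begin{aligned}V_{1+\vartheta t,\beta}(x,u)-V_{t,\beta}(x',Ty')\ge{}&(1+\vartheta t)\big(\beta\|v-bq\|^2+b\nu\|q\|^2\big)\\&+t\big(S(y')-\kappa\|p\|^2-\vartheta(1+\vartheta)\|v\|^2-\beta\|\vartheta v+p\|^2\big).\end{aligned}$$
We have $1+\vartheta t\ge t(1-\theta+\vartheta)$. Moreover $u-y'=bq+\vartheta v$, so (2.2) for the pair $u,y'$ gives
$$2\langle q-p,bq+\vartheta v\rangle-m\|q-p\|^2\ge0.$$
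The difference of the energies is therefore at least $t\big(S(y')+Q_\vartheta(v,q,p)\big)$. Lemma 3.1 completes the proof. □

We return to Algorithm 1. Let $\Theta_n=\Theta(b_n)$, and let $\beta_n,\rho_n$ be given by (3.1) with $(b,\theta)=(b_n,\Theta_n)$. These three numbers are Lipschitz functions of $b_n$, and $\bar\Theta=\max_{[0,1]}\Theta<1$. Put
$$w_n=Ty_n,\quad u_n=(1-\alpha_n)w_n,\quad v_n=x_{n-1}-x_n,\quad p_n=Ay_n,\quad q_n=Au_n,\quad s_n=x_n-w_n.$$
Then
$$x_{n+1}=u_n-b_nq_n+\varepsilon_n,\qquad s_n=\theta_nv_n+p_n,\qquad v_{n+1}=s_n+b_nq_n+\alpha_nw_n-\varepsilon_n. \tag{3.8}$$

When $\theta_n\le\Theta_n$ for all $n$, we use the weights of Attouch and Cabot [4],
$$t_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots.$$
They satisfy $t_n=1+\theta_nt_{n+1}$ and $1\le t_n\le t^*:=1/(1-\bar\Theta)$. Define
$$\begin{aligned}U_n&=V_{t_{n+1},\beta_n}(x_n,w_n),\qquad M_n=1+\|x_n\|+\|w_n\|,\\ \Lambda_n&=\langle w_n,w_n-\hat x-\beta_ns_n\rangle=\|w_n-\hat x\|^2-f(w_n)-\beta_n\langle w_n,s_n\rangle,\\ D_n&=S(y_n)+\|p_n-\rho_nv_n\|^2+b_{n-1}\|q_{n-1}-\rho_nv_n\|^2+(\Theta_n-\theta_n)\|v_n\|^2\quad(n\ge2).\end{aligned}$$
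Below, $C$ denotes a constant independent of $n$, and $(r_n)$ denotes a negligible sequence. Both may change from line to line. Directly from the definitions,
$$\big|U_n-\|w_n-\hat x\|^2\big|+\big|\Lambda_n-U_n+f(w_n)\big|\le C(t_{n+1}-1+\beta_n)M_n\|s_n\|. \tag{3.9}$$

**Lemma 3.3.** *Assume Condition 3.1 and $\theta_n\le\Theta_n$ for all $n$. Then $\limsup t_n\le1/(1-\Theta(b_\infty))$, and for all large $n$,*
$$U_{n+1}\le U_n-\frac{\Theta_n^3}{24}D_{n+1}-2t_{n+1}\alpha_n\Lambda_n+r_nM_n^2. \tag{3.10}$$

*Proof.* Put $\bar t_n=1/(1-\Theta_n)$ and $g_n=(t_n-\bar t_n)_+$. Since $\bar t_n=1+\Theta_n\bar t_n$, we have $t_n-\bar t_n\le\Theta_n(t_{n+1}-\bar t_n)$. Hence
$$g_n\le\bar\Theta g_{n+1}+|\bar t_{n+1}-\bar t_n|.$$
The sequence $(g_n)$ is bounded and $(\bar t_n)$ has bounded variation, so summation gives $\sum g_n<\infty$. This proves the first assertion. It also shows that
$$\chi_n=g_{n+2}+|b_{n+1}-b_n|+|b_{n+2}-b_{n+1}|$$
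is summable.

For large $n$, either $K(b_n)>0$ or $\kappa=b_n=0$. Apply Lemma 3.2 with
$$b=b_n,\quad x=x_n,\quad u=u_n,\quad\vartheta=\min\{\theta_{n+1},\Theta_n\},\quad t=\min\{t_{n+2},\bar t_n\}.$$
The numbers $\vartheta,\ t,\ 1+\vartheta t,\ \Theta_n,\ \beta_n,\ \rho_n$ differ by at most $C\chi_n$ from $\theta_{n+1},\ t_{n+2},\ t_{n+1},\ \Theta_{n+1},\ \beta_{n+1},\ \rho_{n+1}$, respectively.

Since $T$ is Lipschitz and $(\varepsilon_n)$ is bounded, all the vectors in that lemma have norm at most $CM_n$. So do $x_{n+1}$ and $y_{n+1}$. Furthermore,
$$x'=x_{n+1}-\varepsilon_n,\qquad\|y'-y_{n+1}\|\le C(\chi_n+\|\varepsilon_n\|)M_n.$$
Each term in Lemma 3.2 is an inner product of such vectors with a bounded coefficient. Substituting the actual parameters and iterates therefore gives
$$U_{n+1}\le V_{t_{n+1},\beta_n}(x_n,u_n)-\frac{\Theta_n^3}{24}D_{n+1}+C(\chi_n+\|\varepsilon_n\|)M_n^2.$$
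Expanding $u_n=w_n-\alpha_nw_n$, we find
$$V_{t_{n+1},\beta_n}(x_n,u_n)=U_n-2t_{n+1}\alpha_n\Lambda_n+t_{n+1}(1+\beta_n)\alpha_n^2\|w_n\|^2.$$
So (3.10) holds with $r_n=C(\chi_n+\|\varepsilon_n\|+\alpha_n^2)$. □

When $\theta_n=\Theta_n$, the squares in $D_n$ vanish along a motion with constant velocity, so they do not bound the residual $p_n$. The next lemma recovers such a bound from the term $S(y_n)$ and two consecutive steps.

**Lemma 3.4.** *Assume Condition 3.1 with case (a), and $\theta_n\le\Theta_n$ for all $n$. Put*
$$\gamma=\Theta(b_\infty)^3/96,\quad E_n=U_n+\gamma D_n,\quad\Delta_n=D_n+D_{n+1},\quad R_n=\|v_n\|+\|p_n\|.$$

1. *For large $n$, $\|x_n-\hat x\|^2\le CE_n$. With $N_n=\sqrt{1+E_n}$, we also have $M_n+R_n+\|y_n\|\le CN_n$.*
2. *For each $\epsilon>0$ there is $C_\epsilon$ such that $R_nN_n\le\epsilon N_n^2+C_\epsilon\Delta_n$ for all large $n$.*

*Proof.* (1) By (2.1),
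$$U_n=\|x_n-t_{n+1}s_n-\hat x\|^2+t_{n+1}(\beta_n+1-t_{n+1})\|s_n\|^2.$$
Let $\theta=\Theta(b_\infty)>0$. Since $\beta_n\ge\Theta_n(1+\Theta_n)/(1-\Theta_n)$, Lemma 3.3 gives
$$\liminf(\beta_n+1-t_{n+1})\ge\frac{\theta^2}{1-\theta}>0.$$
Hence $\|x_n-\hat x\|^2+\|s_n\|^2\le CU_n\le CE_n$ for large $n$, and $M_n\le CN_n$. Next,
$$(\theta_n+\rho_n)v_n=s_n-(p_n-\rho_nv_n),\qquad\rho_n\ge(1-\bar\Theta)/2,\qquad\|p_n-\rho_nv_n\|^2\le D_n\le E_n/\gamma.$$
These relations bound $v_n$, $p_n$ and $y_n$ in norm by $CN_n$.

(2) The vectors $v_{n+1},y_{n+1},p_{n+1},q_n$ have norm at most $CM_n$, so $\Delta_n\le CN_n^2$. Put
$$h_n=\sqrt{\Delta_n}+\big(\alpha_n+\|\varepsilon_n\|+|b_{n+1}-b_n|\big)N_n,$$
so that $h_n\le CN_n$. Write $X\approx Y$ if $\|X-Y\|\le Ch_n$. The definitions of $D_n$ and $D_{n+1}$ give
$$p_n\approx\rho_nv_n,\quad\theta_nv_n\approx\Theta_nv_n,\quad p_{n+1}\approx\rho_nv_{n+1},\quad\theta_{n+1}v_{n+1}\approx\Theta_nv_{n+1},\quad b_nq_n\approx b_n\rho_nv_{n+1}.$$
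By (3.8), $(1-b_n\rho_n)v_{n+1}\approx(\Theta_n+\rho_n)v_n$. Both coefficients equal $(1+b_n\Theta_n)/(1+b_n)\ge1/2$. Thus $v_{n+1}\approx v_n$, $p_{n+1}\approx p_n$, and
$$y_n-y_{n+1}=v_{n+1}+\theta_{n+1}v_{n+1}-\theta_nv_n\approx v_n.$$
Consequently,
$$\begin{aligned}\Delta_n&\ge S(y_n)-S(y_{n+1})\\&=2\langle p_n,y_n-y_{n+1}\rangle+\big\langle p_n-p_{n+1},\,2(y_{n+1}-\hat x)-m(p_n+p_{n+1})\big\rangle\\&\ge2\rho_n\|v_n\|^2-Ch_nN_n.\end{aligned}$$
Since $\Delta_n\le h_n^2\le Ch_nN_n$ and $p_n\approx\rho_nv_n$, we get $R_n^2\le Ch_nN_n$. Young's inequality now gives
$$R_nN_n\le Ch_n^{1/2}N_n^{3/2}\le\tfrac\epsilon2N_n^2+C_\epsilon h_n^2.$$
The claim follows from $h_n^2\le2\Delta_n+o(1)N_n^2$. □

**Theorem 3.1.** *Let $T:H\to H$ be a $\kappa$-strict pseudo-contraction with $F(T)\ne\emptyset$, and let $(x_n)$ be generated by Algorithm 1 under Condition 3.1. Suppose that*
$$\big(\theta_n-\Theta(b_n)\big)_+\|x_n-x_{n-1}\|\quad\text{is negligible}. \tag{3.11}$$
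*Then $(x_n)$ converges strongly to $\hat x=P_{F(T)}(0)$. In particular, this holds for every choice of $\theta_n\in[0,\Theta(b_n)]$.*

*Proof.* The maps $y\mapsto(I-b_nA)\big((1-\alpha_n)Ty\big)$ have a common Lipschitz constant. By (3.11), the same sequence $(x_n)$ therefore satisfies Algorithm 1 with inertia $\min\{\theta_n,\Theta_n\}$ and different, still negligible, errors. So we may assume $\theta_n\le\Theta_n$ for all $n$.

*Case (a).* Eventually $\Theta_n^3/24\ge2\gamma$. By (3.10) and Lemma 3.4 (1),
$$E_{n+1}\le E_n-\gamma\Delta_n-2t_{n+1}\alpha_n\Lambda_n+r_n(1+E_n). \tag{3.12}$$
Since $w_n=y_n-p_n$, Lemma 2.1 gives $f(w_n)\le\epsilon(1+\|y_n\|^2)+C_\epsilon R_n$. Together with (3.9) and $\|s_n\|\le R_n$, this yields
$$\Lambda_n\ge E_n-\gamma\Delta_n-C\epsilon N_n^2-C_\epsilon R_nN_n,$$
where $C$ does not depend on $\epsilon$. Apply Lemma 3.4 (2) with $\epsilon/C_\epsilon$ in place of $\epsilon$, and rename the constants. For each $\epsilon\in(0,\frac12)$ and all large $n$ we obtain
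$$\Lambda_n\ge E_n-\epsilon(1+E_n)-C_\epsilon\Delta_n.$$
Because $\alpha_n\to0$, eventually $2t^*C_\epsilon\alpha_n\le\gamma$. Then (3.12) implies
$$E_{n+1}\le(1-\alpha_n)E_n+2t^*\epsilon\,\alpha_n+r_n(1+E_n).$$
Lemma 2.2 gives $\limsup E_n\le2t^*\epsilon$. Hence $E_n\to0$, and $x_n\to\hat x$ by Lemma 3.4 (1).

*Case (b).* Now $T$ is nonexpansive, $b_n,\theta_n,\beta_n\to0$ and $t_n\to1$. From (3.8)–(3.10),
$$U_n=\|w_n-\hat x\|^2+o(M_n^2),\qquad\|x_{n+1}-w_n\|=o(M_n), \tag{3.13}$$
$$U_{n+1}\le(1-2\alpha_n)U_n+2\alpha_nf(w_n)+r_nM_n^2. \tag{3.14}$$

We first prove boundedness. Let $U_n^*=\max\{1,U_1,\dots,U_n\}$ and $M_n^*=\max_{j\le n}M_j$. By (3.13), $M_j\le C\sqrt{U_n^*}+\frac12M_n^*$ for all $j\le n$ beyond a fixed index. A larger $C$ covers the finitely many remaining indices. Thus $M_n^2\le CU_n^*$. Since $2f(w_n)\le\|\hat x\|^2+\|w_n-\hat x\|^2$, relations (3.13) and (3.14) give
$$U_{n+1}\le(1-\alpha_n)U_n+\alpha_n\|\hat x\|^2+r_nU_n^*.$$
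By Lemma 2.2, $(U_n^*)$ is bounded, and hence so is $(M_n)$. It follows that $y_{n+1}-w_n\to0$ and $w_{n+1}-Tw_n\to0$.

We next use the averaging argument behind Baillon's ergodic theorem [5]. Fix $L\ge1$ and put $\bar w_n=\frac1L\sum_{j=0}^{L-1}w_{n+j}$. Average the inequalities
$$\|w_{n+j+1}-T\bar w_n\|^2\le\|w_{n+j}-\bar w_n\|^2+o(1),\qquad0\le j<L.$$
Shifting the index on the left changes the average by at most $C/L$, with $C$ independent of $L$. Also
$$\frac1L\sum_{j=0}^{L-1}\|w_{n+j}-T\bar w_n\|^2=\frac1L\sum_{j=0}^{L-1}\|w_{n+j}-\bar w_n\|^2+\|A\bar w_n\|^2.$$
Hence $\limsup_n\|A\bar w_n\|^2\le C/L$. Given $\epsilon>0$, Lemma 2.1 lets us fix $L$ so that $f(\bar w_n)\le\epsilon$ for large $n$.

Since $f$ is affine,
$$f(w_n)=f(\bar w_n)+k_n-k_{n+1},\qquad k_n=\sum_{j=0}^{L-1}\Big(1-\frac{j+1}L\Big)f(w_{n+j}),$$
and $(k_n)$ is bounded. By (3.14), the numbers $c_n=U_n+2\alpha_nk_n$ eventually satisfy
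$$c_{n+1}\le(1-2\alpha_n)c_n+2\alpha_n\epsilon+C_\epsilon\big(r_n+\alpha_n^2+|\alpha_{n+1}-\alpha_n|\big).$$
Lemma 2.2, applied with the weights $2\alpha_n$ for large $n$, gives $\limsup U_n=\limsup c_n\le\epsilon$. As $\epsilon$ is arbitrary, (3.13) shows that $w_n\to\hat x$ and $x_n\to\hat x$. □

**Remark 3.2.** For summable $\xi_n\ge0$, condition (3.11) holds if
$$0\le\theta_n\le\Theta(b_n)+\frac{\xi_n}{\|x_n-x_{n-1}\|}\quad\text{whenever }x_n\ne x_{n-1}.$$
The rule in [2, Remark 3.2] allows only the second summand.

We now show that the first summand cannot be increased.

**Theorem 3.2.** *Let $\kappa<1$, $b\in[0,1]$ and $\Theta(b)<\theta<1$. There is a linear $\kappa$-strict pseudo-contraction $T$ of $\mathbb R^2$, with $F(T)=\{0\}$, that has the following property. If $0<\theta_n\to\theta$, $b_n\to b$, $1>\alpha_n\to0$ and $\varepsilon_n=0$, then Algorithm 1 gives $\|x_n\|\to\infty$ for some $x_0,x_1$.*

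*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For small $s>0$, let $T$ be multiplication by $\omega=1-(1-e^{ims})/m$. Then $I-mA$ is a rotation, so (1.1) holds. The rest of the proof uses only the expansion
$$\log\omega=is+\tfrac\kappa2s^2+O(s^3). \tag{3.15}$$
In particular $\omega$ is not real, and $F(T)=\{0\}$.

The algorithm reads
$$x_{n+1}=c_n\big((1+\theta_n)x_n-\theta_nx_{n-1}\big),\qquad c_n=(1-\alpha_n)\omega(1-b_n+b_n\omega).$$
Here $c_n\to c=\omega(1-b+b\omega)$. With $\varphi=(1+b)s$, expansion (3.15) gives
$$\log c=i\varphi-\tfrac12K(b)\varphi^2+O(\varphi^3).$$
For $c=1$, the equation $\zeta^2=c((1+\theta)\zeta-\theta)$ has the simple roots $1$ and $\theta$. For small $s$, let $\zeta=e^\xi$ be the root near $1$, with $\xi$ near $0$. Then
$$\log c=\xi-\log(1+\theta-\theta e^{-\xi})=(1-\theta)\xi+\tfrac12\theta(1+\theta)\xi^2+O(|\xi|^3).$$
So $\xi=i\varphi/(1-\theta)+O(\varphi^2)$, and taking real parts gives
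$$(1-\theta)\operatorname{Re}\xi=\frac12\Big(\frac{\theta(1+\theta)}{(1-\theta)^2}-K(b)\Big)\varphi^2+O(\varphi^3).$$
The bracket is positive. Fix $s$ so small that $|\zeta|>1$ and $|c\theta/\zeta^2|<1$.

The map $G(r)=c(1+\theta-\theta/r)$ fixes $\zeta$, and $|G'(\zeta)|<1$. It therefore maps some closed disc $\mathcal D\subset\{|r|>1\}$ centred at $\zeta$ into the interior of $\mathcal D$. The maps $G_n(r)=c_n(1+\theta_n-\theta_n/r)$ converge to $G$ uniformly on $\mathcal D$, so $G_n(\mathcal D)\subseteq\mathcal D$ for all $n\ge N$, say.

Take $x_{N-1}=1$ and $x_N=\zeta$. Then $x_{n+1}/x_n\in\mathcal D$ for $n\ge N$, so $|x_n|\to\infty$. Since $c_n\theta_n\ne0$, the recurrence can be solved backwards for $x_0$ and $x_1$. □

Theorems 3.1 and 3.2 together give the following characterization.

**Corollary 3.1.** *Let $\kappa<1$, $\theta_n\equiv\theta\in(0,1)$, $b_n\equiv b\in[0,1]$ and $\varepsilon_n=0$. Let $\alpha_n\in[0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The following are equivalent.*

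1. *Algorithm 1 converges strongly to $P_{F(T)}(0)$ for every real Hilbert space, every $\kappa$-strict pseudo-contraction $T$ with a fixed point, and all $x_0,x_1$.*
2. *$\theta(1+\theta)/(1-\theta)^2\le K(b)$.*

**Remark 3.3.** For nonexpansive mappings, $K$ is largest at $b=1/3$, where $K=1/8$. The largest admissible constant inertia is thus $(4\sqrt2-5)/7\approx0.0938$.

For $\kappa=-k<0$, the composition rule for averaged mappings [6] gives (1.3) for $W=T_bT$ with the constant $K^0=k\nu/(bk+\nu)$, where $\nu=1+k-b$. One computes
$$K(b)-K^0=\frac{b(1-b)^2}{(1+b)^2(bk+\nu)}.$$
So even for averaged $T$, combining that rule with the bound of [18] falls short of the threshold whenever $0<b<1$.

The results of [18] hold for quasi-nonexpansive mappings, that is, mappings with $F(T)\neq\emptyset$ and $\|Ty-p\|\le\|y-p\|$ for all $y\in H$ and $p\in F(T)$. Theorem 3.1 has no such extension.

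**Proposition 3.1.** *Let $\theta_n\equiv\theta\in(0,1)$, $b_n\equiv b\in(0,1)$, $1>\alpha_n\to0$ and $\varepsilon_n=0$. There is a Lipschitz quasi-nonexpansive mapping of $\mathbb R^2$, with $F(T)=\{0\}$, for which Algorithm 1 has an unbounded trajectory.*

*Proof.* Choose small $s,s'>0$ such that
$$(1-b)\sin s=b\sin s',\qquad c:=(1-b)\cos s+b\cos s'>\frac1{1+2\theta}.$$
Let $\psi:\mathbb R\to(0,2\pi)$ be smooth and $\pi$-periodic, with $\psi(0)=\pi+s$ and $\psi(s)=2\pi-s-s'$. Define $T(re^{i\varphi})=re^{i(\varphi+\psi(\varphi))}$ on $\mathbb C$. This mapping is Lipschitz, preserves norms, commutes with real scalars and fixes only $0$.

Since $T1=-e^{is}$ and $Te^{is}=e^{-is'}$, a real $y_n$ gives $x_{n+1}=-c(1-\alpha_n)y_n$. Take $x_0=1$ and $x_1=-1$. The numbers $X_n=(-1)^nx_n$ are positive and satisfy
$$X_{n+1}=c(1-\alpha_n)\big((1+\theta)X_n+\theta X_{n-1}\big).$$
For some $L>1$ we eventually have $X_{n+1}\ge L\min\{X_n,X_{n-1}\}$. Hence $X_n\to\infty$. □

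## 4. Applications to monotone inclusion problems

Let $\Phi,\Psi:H\to2^H$ be maximal monotone. Let $\Pi:H\to H$ be $\lambda$-cocoercive with $\lambda>0$, that is, $\langle\Pi u-\Pi v,u-v\rangle\ge\lambda\|\Pi u-\Pi v\|^2$ for all $u,v$. We seek a point of
$$\operatorname{zer}(\Phi+\Psi+\Pi)=\{x\in H:0\in\Phi x+\Psi x+\Pi x\}.$$
For $\eta\in(0,2\lambda)$, write $J_{\eta\Phi}=(I+\eta\Phi)^{-1}$, and put
$$T=J_{\eta\Phi}(2J_{\eta\Psi}-I-\eta\Pi J_{\eta\Psi})+I-J_{\eta\Psi}. \tag{4.1}$$

**Proposition 4.1** (Davis and Yin [10, Proposition 2.1 and Lemma 2.2]). *The mapping (4.1) satisfies (1.1) with $\kappa=\frac\eta{2\lambda}-1$, and $\operatorname{zer}(\Phi+\Psi+\Pi)=J_{\eta\Psi}(F(T))$.*

In this section $\Theta$ is computed with this value of $\kappa$. The value is known to be optimal in (1.1) for this class of operators [14]. We show that the corresponding inertial bound is optimal too.

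**Theorem 4.1.** *Apply Algorithm 1 to the mapping (4.1).*

1. *Suppose that $\operatorname{zer}(\Phi+\Psi+\Pi)\ne\emptyset$ and that Condition 3.1 (1)–(3) and (3.11) hold. Then $x_n\to\hat x=P_{F(T)}(0)$ and $J_{\eta\Psi}x_n\to J_{\eta\Psi}\hat x\in\operatorname{zer}(\Phi+\Psi+\Pi)$ strongly.*
2. *For $b\in[0,1]$ and $\Theta(b)<\theta<1$, the mapping in Theorem 3.2 can be taken of the form (4.1), with $\Psi=0$ and the given $\eta$ and $\lambda$.*

*Proof.* (1) Since $\kappa<0$, we have $K>0$ on $[0,1]$, so case (a) of Condition 3.1 holds. Apply Theorem 3.1, Proposition 4.1 and the continuity of $J_{\eta\Psi}$.

(2) Put $d=\eta/(2\lambda)$. On $\mathbb C$, let $\Phi$ be multiplication by $-i(1-d)s/\eta$, and let $\Pi$ be multiplication by $(1-e^{is})/(2\lambda)$. Then $\Phi$ is skew, hence maximal monotone, and $\Pi$ is $\lambda$-cocoercive. With $\Psi=0$, the mapping (4.1) is multiplication by
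$$\omega=\frac{1-d+de^{is}}{1-i(1-d)s},\qquad\text{and}\qquad\log\omega=is-\frac{1-d}2s^2+O(s^3).$$
This is (3.15), so the proof of Theorem 3.2 applies. □

For $\Psi=0$ we have $T=J_{\eta\Phi}(I-\eta\Pi)$ and $F(T)=\operatorname{zer}(\Phi+\Pi)$. This gives the following corollary.

**Corollary 4.1.** *Let $\operatorname{zer}(\Phi+\Pi)\ne\emptyset$ and $\eta\in(0,2\lambda)$. Assume Condition 3.1 (1)–(3) and $0\le\theta_n\le\Theta(b_n)$. For all $x_0,x_1\in H$, the sequence*
$$(\textbf{Algorithm 2})\quad\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ u_n=(1-\alpha_n)J_{\eta\Phi}(y_n-\eta\Pi y_n),\\ x_{n+1}=(1-b_n)u_n+b_nJ_{\eta\Phi}(u_n-\eta\Pi u_n)+\varepsilon_n\end{cases}$$
*converges strongly to $P_{\operatorname{zer}(\Phi+\Pi)}(0)$.*

## 5. Applications to image restoration problems

Given a blur matrix $\Gamma$, an observed image $y$ and a weight $\tau>0$, the model treated in [2] is
$$\min_{x\in\mathbb R^k}\ \tfrac12\|\Gamma x-y\|_2^2+\tau\|x\|_1. \tag{5.1}$$
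The objective is convex, continuous and coercive, so minimizers exist. They are the zeros of $\Phi+\Pi$, where $\Phi=\partial(\tau\|\cdot\|_1)$ and $\Pi x=\Gamma^*(\Gamma x-y)$. The operator $\Pi$ is $1/L$-cocoercive for every positive $L\ge\|\Gamma\|^2$, and $J_{\eta\Phi}$ is soft thresholding at level $\eta\tau$.

Let $0<\eta L<2$ and $\kappa=\eta L/2-1$. Under the parameter conditions of Corollary 4.1, Algorithm 2 converges to the minimizer of (5.1) with least Euclidean norm. For example, if $\eta L=0.7$, then
$$\Theta(1/3)=0.263\ldots,\qquad\Theta(0.97)=0.187\ldots,\qquad\Theta(1)=0.183\ldots.$$
Inertia up to these values can be kept at every step, without monitoring the iterates. The example in Theorem 4.1 (2) is not a minimization problem, so we do not claim that these values are optimal for (5.1).

## 6. Conclusion

Under Condition 3.1, only the part of the inertia above $\Theta(b_n)$ has to be controlled along the trajectory of Algorithm 1 (Theorem 3.1). This contains [2, Theorem 3.2] and extends it to strict pseudo-contractions with $K(b_\infty)>0$. For constant relaxation and constant positive inertia, the bound is necessary and sufficient for convergence over the whole class of mappings, and the critical value itself is admissible (Corollary 3.1). The bound remains sharp for forward-backward and three-operator splitting (Theorem 4.1), whereas no positive bound exists for quasi-nonexpansive mappings (Proposition 3.1).

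## References

[1] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

[2] Artsawang, N.; Plubtieng, S.; Bagdasar, O.; Ungchittrakool, K.; Baiya, S.; Thammasiri, P. Inertial Krasnosel'skiĭ-Mann iterative algorithm with step-size parameters involving nonexpansive mappings with applications to solve image restoration problems. *Carpathian J. Math.* **40** (2024), no. 2, 243–261.

[3] Artsawang, N.; Ungchittrakool, K. Inertial Mann-type algorithm for a nonexpansive mapping to solve monotone inclusion and image restoration problems. *Symmetry* **12** (2020), no. 5, 750.

[4] Attouch, H.; Cabot, A. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Math. Program.* **184** (2020), 243–287.

[5] Baillon, J.-B. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris Sér. A-B* **280** (1975), A1511–A1514.

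[6] Bauschke, H. H.; Combettes, P. L. *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed. Springer, 2017.

[7] Boţ, R. I.; Csetnek, E. R.; Hendrich, C. Inertial Douglas–Rachford splitting for monotone inclusion problems. *Appl. Math. Comput.* **256** (2015), 472–487.

[8] Boţ, R. I.; Csetnek, E. R.; Meier, D. Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. *Optim. Methods Softw.* **34** (2019), 489–514.

[9] Cortild, D.; Peypouquet, J. Krasnoselskii-Mann iterations: inertia, perturbations and approximation. arXiv:2401.16870.

[10] Davis, D.; Yin, W. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.* **25** (2017), 829–858.

[11] Dixit, A.; Sahu, D. R.; Singh, A. K.; Som, T. Application of a new accelerated algorithm to regression problems. *Soft Comput.* **24** (2020), 1539–1552.

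[12] Dong, Y. New inertial factors of the Krasnosel'skiĭ-Mann iteration. *Set-Valued Var. Anal.* **29** (2021), 145–161.

[13] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[14] Huang, X.; Ryu, E. K.; Yin, W. Tight coefficients of averaged operators via scaled relative graph. *J. Math. Anal. Appl.* **490** (2020), 124211.

[15] Jolaoso, L. O.; Shehu, Y.; Yao, J.-C. Strongly convergent inertial proximal point algorithm without on-line rule. *J. Optim. Theory Appl.* **200** (2024), 555–584.

[16] Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **26** (2016), 57–95.

[17] Mann, W. R. Mean value methods in iteration. *Proc. Amer. Math. Soc.* **4** (1953), 506–510.

[18] Maulén, J. J.; Fierro, I.; Peypouquet, J. Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791.

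[19] Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **4** (1964), no. 5, 1–17.

[20] Qu, S.; Staudigl, M.; Peypouquet, J. Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization. arXiv:2607.09495.

[21] Suzuki, T. A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. *Proc. Amer. Math. Soc.* **135** (2007), 99–106.

[22] Xu, H. K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.

[23] Yao, Y.; Zhou, H.; Liou, Y. C. Strong convergence of a modified Krasnosel'skiĭ-Mann iterative algorithm for non-expansive mappings. *J. Appl. Math. Comput.* **29** (2009), 383–389.
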